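# Sparse Is Easy, Fast Is Hard: The Approximability of Search Time in Navigable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsest navigable graph on $n$ points can be approximated within $O(\log n)$ in nearly quadratic time. A main reason to want a sparse graph is to make search fast, but sparsity says nothing about how many hops a search takes. We study the *fastest* navigable graph, which minimizes the standard bound on greedy search time: maximum degree times maximum number of hops.

We show that the approximation threshold for this problem is $\sqrt n$. Any navigable graph can be augmented with $2R$ edges per node so that every search takes $\tilde O(\sqrt n/R)$ hops. This gives an $\tilde O(\sqrt n)$-approximation in $\tilde O(n^2)$ time. Conversely, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm distinguishes datasets with optimum at most $n^{\varepsilon}$ from datasets with optimum at least $n^{1/2-\varepsilon}$. The hardness holds in Euclidean space of dimension $O(\log n)$, even for graphs that may fail on 99% of the points. Under a standard cryptographic assumption, we obtain the same gap in high dimension for beam search of any width from any entry point.

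## 1 Introduction

Graph-based methods such as HNSW and DiskANN answer nearest neighbor queries by walking in a directed graph whose nodes are the data points. Given a query $q$, ***greedy search*** moves from the current node to its out-neighbor closest to $q$, and stops when no out-neighbor is closer than the current node. The designer of the graph wants this walk to end in the right place, and to get there quickly.

### 1.1 Navigable Search Graphs

The basic correctness requirement is that the data points themselves can be found.

**Definition 1 (Navigable Graph).** A directed graph on a point set $P$ is *navigable* if greedy search for any $q\in P$, from any starting node, reaches $q$.

Each hop costs one distance evaluation per out-neighbor. Query time is therefore usually bounded by the following quantity [IX23, KPW25].

**Definition 2 (Search Cost).** The *cost* of a navigable graph is $R\cdot H$. Here $R$ is its maximum out-degree, and $H$ is the largest number of hops that greedy search takes between two points of $P$.

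### 1.2 Instance-Optimal Graph Construction

Diwan et al. [DGM+24] showed that every dataset has a navigable graph of average degree $\tilde O(\sqrt n)$, and that this is nearly tight in the worst case. Many datasets allow much lower degree, which motivated Conway et al. [CDF+25] and Khanna, Padaki and Waingarten [KPW25] to compete with the best graph for the *given* dataset. Both observed that choosing a node's out-neighbors is a set cover problem. Conway et al. obtain an $O(\log n)$-approximation to every node's optimal degree in $\tilde O(n^2)$ time, and both papers show that a logarithmic factor is unavoidable.

These results control only the first factor in the cost. For points on a line, the sparsest navigable graph is a path, which has cost $\Theta(n)$. A skip list on the same points has cost $O(\log^2 n)$. This leaves the question:

> *How well can one approximate the **fastest** navigable graph for a given point set?*

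### 1.3 Our Results

We answer this question up to a factor $n^{o(1)}$. Our main result is the lower bound, proven in Section 5.

**Theorem 1.** *For every $\varepsilon>0$, there is a randomized polynomial-time reduction from a SAT formula to an $n$-point set $P\subset\mathbb R^{O(\log n)}$ and a point $s\in P$ such that, with probability $1-o(1)$:*

1. *If the formula is satisfiable, $P$ has a navigable graph of cost at most $n^\varepsilon$.*
2. *If it is unsatisfiable, every directed graph on $P$ with out-degrees at most $R$, in which greedy search from $s$ reaches 1% of the points within $H$ hops, has $RH\ge n^{1/2-\varepsilon}$.*

*In both cases $P$ has a navigable graph of maximum degree at most $n^\varepsilon$.*

Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, minimum cost cannot be approximated within $n^{1/2-\varepsilon}$ for any $\varepsilon>0$. The theorem also has an unconditional consequence: a dataset can have a navigable graph of degree $n^\varepsilon$ and yet no navigable graph of cost below $n^{1/2-\varepsilon}$.

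In Section 4 we give a matching algorithm.

**Theorem 2.** *Given any distance function, any navigable graph on $n$ points and an integer $1\le R\le\sqrt n$, one can add at most $2R$ out-edges per node in $O(n^2\log n)$ time so that, with high probability, greedy search between every two points takes $O(\sqrt n\log^2 n/R)$ hops.*

*Consequently, a navigable graph of cost $\tilde O(\Delta^*+\sqrt n)$ can be built in $\tilde O(n^2)$ time, where $\Delta^*$ is the least maximum degree of a navigable graph. This is an $\tilde O(\sqrt n)$-approximation.*

The two theorems match along the whole trade-off between degree and hops. Suppose the optimal cost is $n^\varepsilon$. For each $\beta\in[\varepsilon,1/2]$, we can achieve degree $\tilde O(n^\beta)$ with $\tilde O(n^{1/2-\beta})$ hops, and any polynomial improvement in the product is hard. So the existence of a very fast graph gives an efficient algorithm no better guarantee than the existence of a sparse one.

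One can also count the ***work*** of a search exactly, as the sum of the out-degrees of the nodes it expands. Theorem 1 implies that worst-case work is hard to approximate within $n^{1/4-\varepsilon}$ (Corollary 5.8). Under a cryptographic assumption, Section 6 recovers the exponent $1/2$ for work, for more powerful search procedures and with a freely chosen entry point.

**Theorem 3.** *Assume there are pseudorandom functions in $\mathsf{NC}^1$, and let $\varepsilon>0$. Consider Euclidean point sets for which some graph and entry point let greedy search find every point with work at most $n^\varepsilon$. No randomized polynomial-time algorithm outputs, with probability $2/3$ on every such set, a graph and entry point from which beam search of any width finds 1% of the points with work at most $n^{1/2-\varepsilon}$ each. The same holds for opportunistic greedy search.*

The assumption follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers [NR04].

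**Related Work.** To our knowledge, the only earlier inapproximability results for navigable graphs concern sparsity and are logarithmic [CDF+25, KPW25]. Chen and Zhang [CZ26] extend the $\tilde O(n^2)$ time algorithm to $\alpha$-navigable graphs, in which each hop shrinks the distance by a factor $\alpha$. For fixed $\alpha>1$ these graphs need only logarithmically many hops in the aspect ratio, but they can be far denser than navigable graphs.

The lower bounds of [DGM+24, DDD+26] exhibit datasets on which no graph is fast. They do not address whether a fast graph can be found when one exists.

Conroy et al. [CDM+26] show that *opportunistic* greedy search, which may move away from the query, can find every point of a set in $\mathbb R^d$ with work $O(d\log n)$. So Theorem 1 cannot extend to that rule, and the corresponding part of Theorem 3 needs high dimension.

## 2 Technical Overview

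### 2.1 Why Set Cover Does Not Capture Search Time

Navigability is a local property, and adding edges preserves it. The number of hops is not local, and adding edges can increase it. A new edge may carry the search past the entrance to a shortcut, and greedy search can never go back. We use this effect to turn a constant gap for a covering problem into a polynomial gap in cost.

### 2.2 Techniques

**A Slow Road.** Most points in our instance are *queries*. The others, called *stations*, are used to reach them. Each query has a string of about $\sqrt n$ symbols. A road station records a short window of symbols, as in a de Bruijn graph, and is close to the queries that agree with it. Sliding the window by one position needs small degree. An edge between disjoint windows, however, is useful to very few queries. The road therefore gives a sparse navigable graph that is hard to speed up.

**Guarded Shortcuts.** Every $O(\log n)$ positions, a shortcut to the query branches off the road. It runs through $\Theta(\log n)$ layers of *gates*. A node must link to enough gates in the next layer to serve all its queries. But each query also makes a few gates *traps*, which lie beyond the whole shortcut, and linking to a trap makes the search overshoot.

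A solution to a Label Cover instance gives edges that pass each layer with probability near $1$, so the search soon gets through some shortcut. If there is no good solution, every choice of edges gets through with probability at most about $n^{-1/2}$.

**Ruling Out Memorization.** The graph is chosen after the queries are known, so it could be tailored to them. However, the edges leaving one block of layers can be described in about $R\sqrt n$ bits. An Occam's razor argument [BEHW87] then shows that only about $R\sqrt n$ queries can escape from each block. A search of $H$ hops visits at most $H$ blocks, so $RH\sqrt n\gtrsim n$.

**Logarithmic Dimension.** We generate a query's symbols as integer linear forms in constantly many variables, and its traps as shifts of $O(\log n)$ random values. The required ordering of the stations is then given by polynomials in $O(\log n)$ common monomials, which become the coordinates.

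**The Algorithm.** Diwan et al. combine random edges with edges from each target's nearest neighbors to the target. We keep only $R$ random edges of each kind per node. As in Aldous's sample-and-descend algorithm [Ald83], the underlying graph keeps the search moving until one of these edges helps. The obstacle is that a node may be a near neighbor of almost every point. We remove it by reweighting the points.

## 3 Preliminaries

**Distance Functions.** A distance function $d$ is symmetric, positive on distinct points, and zero otherwise. We assume it takes constant time to evaluate. As in [CDF+25], inputs to our algorithm have no tied distances. Our hardness proofs use only strict inequalities between distances. They hold for any tie-breaking rule, and after a small perturbation that removes ties.

**Chernoff Bound.** If $S$ is a sum of independent indicators and $x\ge 6\,\mathbb E[S]$, then
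$$\Pr[S\ge x]\le 2^{-x}.\tag{1}$$

### 3.1 From Scores to Euclidean Point Sets

Both hard instances are described by a set $X=\{v_1,\dots,v_N\}$ of stations, a set $Y$ of queries, and a *score* $f(v,q)=\langle\phi(v),\psi(q)\rangle$ with $\phi(v),\psi(q)\in\mathbb Z^k$. A lower score means that $v$ is closer to $q$. The next lemma realizes the scores geometrically. It also adds a *twin* of each station, so that the stations themselves are easy to find.

**Lemma 3.1.** *In polynomial time, one can place $X$, $Y$ and a set $X'$ of $N$ twins in $\mathbb R^{k+O(\log|Y|)}$ so that the following hold for $P=X\cup X'\cup Y$.*

1. *In order of increasing distance from $q\in Y$, the other points are: the stations, by score and then by index; the twins, by index; and the other queries. In dimension $k+|Y|+2$, the other queries can also be ordered by index.*
2. *Let $G_0$ be any graph whose edges go from $X$ to $X\cup Y$. One can add $O(\log N)$ out-edges per node so that:*
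   - *greedy search for a query from a station is the same as in $G_0$;*
   - *greedy search for a query from any other point reaches a station in one hop;*
   - *greedy search for a station or twin succeeds from every start in $O(\log N)$ hops.*

*Proof.* Choose nonzero integer vectors $c_q$ with $\|c_{q'}\|^2-2\langle c_q,c_{q'}\rangle\ge1$ for $q\ne q'$. A greedily constructed $\pm1$ code of length $O(\log|Y|)$ and relative distance above $1/4$ works. For the high-dimensional version, give the $i$th query $i$ times the $i$th basis vector. Set
$$v_i=(iK_1,\ \phi(v_i),\ 0,\ 0),\qquad v_i'=(iK_1,\ 0,\ 1,\ 0),\qquad q=(0,\ -K_2\psi(q),\ -K_3,\ K_4c_q).$$
Then $\|x-q\|^2-\|q\|^2$ equals

- $i^2K_1^2+\|\phi(v_i)\|^2+2K_2f(v_i,q)$ for $x=v_i$;
- $i^2K_1^2+1+2K_3$ for $x=v_i'$;
- $K_4^2(\|c_{q'}\|^2-2\langle c_q,c_{q'}\rangle)$, plus terms not involving $K_4$, for $x=q'$.

Take an integer $K_1>2+2\max_i\|\phi(v_i)\|$. Then take $K_2,K_3,K_4$ in turn large enough to dominate all earlier terms. This proves part 1.

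For part 2, join $v_i$ and $v_i'$ in both directions. Link both of them to $v_j'$ whenever $|i-j|$ is a power of two, including $1$. Link every query to $v_1$. The first two claims follow from part 1.

The distance between a station or twin of index $i$ and one of index $j$ lies in $[\,|i-j|K_1,\ (|i-j|+1)K_1)$. For large $K_4$, every query is farther from these points than they are from each other. So a search for a station or twin is in $X\cup X'$ after at most one hop. Each further hop at least halves the difference of indices, and at most one hop remains once the difference is zero. ∎

## 4 A Nearly Quadratic Time $\tilde O(\sqrt n)$-Approximation

In this section we prove Theorem 2. Let $\lambda=\lceil\log_2n\rceil\ge 2$ and $B(x,q)=\{y\in P:d(y,q)\le d(x,q)\}$. For weights $w$ on $P$, define
$$\mathrm{Near}(x)=\{q\in P:\ w(B(x,q))<\sqrt n\}.$$
We first find weights that make all these sets small. Such weights are a form of the stable lotteries of [CJMW20], and we compute them by iterative doubling in the style of [Cla95].

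**Lemma 4.1.** *In $O(n^2\log n)$ time, one can find weights $w\ge1$ with $w(P)\le2n$ and $|\mathrm{Near}(x)|\le\lambda\sqrt n$ for all $x$.*

*Proof.* Start with $w\equiv1$. Call $x$ *heavy* if $|\mathrm{Near}(x)|>\lambda\sqrt n$. In each of $\lambda$ rounds, double the weight of every heavy point.

For each $q$, the points $x$ with $q\in\mathrm{Near}(x)$ form a ball around $q$ of weight below $\sqrt n$. Hence $\sum_xw(x)|\mathrm{Near}(x)|<n\sqrt n$, so the heavy points have total weight below $n/\lambda$. The final total weight is therefore at most $2n$.

The sets $\mathrm{Near}(x)$ only shrink, so a point that is heavy at the end was doubled in every round. Its weight is then at least $n$, which makes $\mathrm{Near}(x)$ empty, a contradiction.

After sorting $P$ by distance from each point, each round takes $O(n^{3/2})$ time. ∎

*Proof of Theorem 2.* Give each node $x$ edges to $R$ independent points drawn with probability proportional to $w$. If $\mathrm{Near}(x)$ is nonempty, also give it edges to $R$ independent uniform points of $\mathrm{Near}(x)$.

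Fix a start and a target $q$. The graph is navigable, so the search makes strict progress until it reaches $q$. It never revisits a node, so we may reveal each node's random edges when the search arrives there. Let $y$ be the closest point to $q$ with $w(B(y,q))\ge\sqrt n$.

While the search is outside $B(y,q)$, each edge of the first kind lands in that ball with probability at least $1/(2\sqrt n)$. If one does, the search enters the ball. After at most one more hop, it is at $q$ or strictly closer to $q$ than $y$ is.

From then on, every node $x\neq q$ that it visits has $q\in\mathrm{Near}(x)$. So each edge of the second kind goes to $q$ with probability at least $1/(\lambda\sqrt n)$.

Each of these two phases lasts more than $h$ hops with probability at most $\exp(-hR/(\lambda\sqrt n))$. A union bound over the $n^2$ pairs proves the first claim.

For the second claim, we use [CDF+25, Theorem 1]. With high probability it returns, in $\tilde O(n^2)$ time, a navigable graph in which each degree is within $O(\log n)$ of the least possible. Its maximum degree is $\Delta=O(\Delta^*\log n)$. Taking $R=\min(\Delta,\lfloor\sqrt n\rfloor)$ gives cost $\tilde O(\Delta^*+\sqrt n)$. The optimal cost is at least $\Delta^*\ge1$. ∎

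## 5 Hardness

In this section we prove Theorem 1.

### 5.1 Preliminaries

A *Label Cover* instance consists of a biregular bipartite graph $(U,V,E)$, an alphabet $[\sigma]$, and a nonempty relation $\Pi_e\subseteq[\sigma]^2$ for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$. We use the following consequence of the PCP theorem and parallel repetition [ALM+98, Raz98]:

> For every $\delta>0$ there is a $\sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a $\delta$ fraction.

We may enlarge $\sigma$ by adding unused labels.

Let $\Gamma$ be a product of $2\kappa+1$ cyclic groups, with coordinates $0,\dots,2\kappa$. We call its elements *tests*, and we are given a set $\Sigma\subseteq\Gamma$ of *options*. An option $c$ **fits** a test $\tau$ if $c_0=\tau_0$. It is a **trap** for $\tau$ if $c_k=\tau_k$ for some $k\ge1$. The next lemma is the usual list-decoding analysis of Label Cover [LY94], in a form similar to red-blue set cover [CDKM00].

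**Lemma 5.1.** *For every $\eta\in(0,1/4]$ there is a constant $\kappa$ for which the following cases are NP-hard to distinguish. Here $\Gamma$ has polynomial size, every test is fit by some option, and probabilities are over a uniform test.*

- **Yes:** *Some $A\subseteq\Sigma$ contains a fitting option for every test, and contains a trap with probability at most $\eta$.*
- **No:** *For every chain $A_1\subseteq A_2\subseteq\dots\subseteq\Sigma$, the probability that some $A_l$ contains a fitting option and no trap is at most $2\eta$.*

*Proof.* Put $g=4/\eta^2$ and $\delta=\eta^3/(8g^2)$, and take a Label Cover instance with $\sigma\ge4/\eta$. Let $\kappa=\lfloor\eta\sigma/2\rfloor\ge\eta\sigma/4$ and
$$\Gamma=E\times(U\times[\sigma])^\kappa\times(V\times[\sigma])^\kappa,$$
identifying each of the $2\kappa+1$ factors with a cyclic group. For each edge $e=(u,v)$ and each $(a,a')\in\Pi_e$, create the option consisting of $e$, then $\kappa$ copies of $(u,a)$, then $\kappa$ copies of $(v,a')$.

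Given a satisfying labeling, let $A$ contain the options that agree with it. Every test is fit by a member of $A$, and $A$ contains a trap with probability at most $2\kappa/\sigma\le\eta$.

Now suppose no labeling satisfies more than a $\delta$ fraction of the edges. A set $A$ gives each vertex the list of labels that its options use there. Let $x$ and $y$ be the average list sizes on $U$ and $V$. Call $A$ *large* if $x+y\ge g$, and *small* otherwise.

A large set contains no trap with probability
$$(1-x/\sigma)^\kappa(1-y/\sigma)^\kappa\le e^{-\eta g/4}\le\eta.$$

For a small set, biregularity and Markov's inequality show that at most an $\eta/2$ fraction of the edges have an endpoint with more than $2g/\eta$ labels. Choose a random label from each nonempty list. Every remaining edge that appears in $A$ is satisfied with probability at least $(\eta/2g)^2$. So a small set contains a fitting option with probability at most $\eta/2+\delta(2g/\eta)^2=\eta$.

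The event in the No case requires either that the last small set of the chain contains a fitting option, or that the first large set contains no trap. ∎

### 5.2 The Construction

**Parameters.** Fix an integer $r\ge\max(4,2/\varepsilon)$, and apply Lemma 5.1 with $2\eta=2^{-r(r+3)}$. Let $p$ be a prime of polynomial size that exceeds the input length, $|\Sigma|$, and the order of each factor of $\Gamma$. All inequalities below assume that $p$ is sufficiently large in terms of $r$. Set
$$Q=p^r,\quad T=\lceil\log_2Q\rceil,\quad b=Q^{r-3},\quad L=bT,\quad \rho=2r^3,\quad W=\rho pQ.$$
There are $L$ *layers*, split into $b$ *blocks*. Layer $t=(i-1)T+j$, with $1\le j\le T$, is the $j$th layer of block $i$.

Choose distinct elements $\theta_1,\dots,\theta_L$ of the field of order $p^{r^2}=Q^r$. Writing $(1,\theta_t,\dots,\theta_t^{2r-1})$ in coordinates over $\mathbb F_p$ gives a vector $\ell_t\in\{0,\dots,p-1\}^\rho$. By the Vandermonde determinant, any $2r$ of these vectors are linearly independent modulo $p$, and hence over the reals.

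**Queries.** There is one query for each *address* $(a_1,\dots,a_{2r})\in\{0,\dots,Q-1\}^{2r}$. Each query independently draws a uniform $z\in\{0,\dots,Q-1\}^\rho$ and independent uniform tests $\tau^1,\dots,\tau^T$. We also draw independent uniform shifts $\gamma_1,\dots,\gamma_L\in\Gamma$, shared by all queries. At layer $t=(i-1)T+j$, the query has

- the *symbol* $u_t=\langle\ell_t,z\rangle\in\{0,\dots,W-1\}$, and
- the *test* $\tau^j+\gamma_t$.

**Stations.** Each station has a *window*, which is a set of variables among $u_1,\dots,u_L,a_1,\dots,a_{2r}$, and an assignment $y$ of values to these variables. It **matches** a query if $y$ agrees with the query's values. We create the following stations for every assignment $y$.

- For $0\le t\le L$, a station $\mathrm{road}(t,y)$ with window $\{u_{t'}:\max(0,t-r)<t'\le t\}$. The single road station with $t=0$ is the start $s$.
- For $1\le t\le L$ and $c\in\Sigma$, stations $\mathrm{gate}(t,y,c)$ and $\mathrm{catch}(t,y,c)$, with the same window as the road at layer $t$.
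- For $1\le i\le b$ and $1\le k<r$, a station $\mathrm{ramp}(i,k,y)$ in block $i$, with window $\{u_t:iT-r+k<t\le iT\}\cup\{a_1,\dots,a_k\}$. An extra block $b+1$ consists only of a second copy of the ramp stations of block $b$.
- For $r\le k<2r$, a station $\mathrm{tree}(k,y)$ with window $\{a_1,\dots,a_k\}$.

Road, gate and catch stations are called *layered*. Let $X_i$ be the set of layered stations of block $i$, with $s$ added to $X_1$. Since $W^r=\rho^rQ^{r+1}$,
$$|X_i|\le(T+1)(2p+1)W^r\le Q^{r+2}.$$
There are $O(Q^{2r-1})$ stations in all. So the final point set has $n=(1+o(1))Q^{2r}$ points, of which all but $o(n)$ are queries.

**Scores.** For a station and a query, let $\mu$ be the sum of the squared differences between $y$ and the query's values on the window. For a gate or catch with option $c$ at layer $t=(i-1)T+j$, also let
$$\alpha=\big(\tau^j_0-(c-\gamma_t)_0\big)^2,\qquad \beta=\prod_{k=1}^{2\kappa}\big(\tau^j_k-(c-\gamma_t)_k\big)^2,$$
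where residues are represented by least nonnegative integers. Then $\mu=0$ exactly when the station matches. Likewise, $\alpha=0$ exactly when $c$ fits the test at layer $t$, and $\beta=0$ exactly when $c$ is a trap for that test.

Put $D=p^{4\kappa}+1>\beta$, $\ o_i=(b+1-i)D^{T+2}$, and $Z=2o_0$. The scores are as follows.

| Station | Score |
|---|---|
| $s$ | $o_0$ |
| $\mathrm{gate}(t,y,c)$ | $o_i+T+1+\beta\,(D^{T+1-j}+Z\alpha)+Z\mu$ |
| $\mathrm{ramp}(i,k,y)$ | $o_i+T+1+(r-k)+Z\mu$ |
| $\mathrm{catch}(t,y,c)$ | $o_i+T+Z(\beta+\mu)$ |
| $\mathrm{road}(t,y)$, $t\ge1$ | $o_i+T-j+Z\mu$ |
| $\mathrm{tree}(k,y)$ | $-k+Z\mu$ |

For a fixed station, the score is an integer polynomial in the query's data. It is a quadratic in $z$ and the address, plus a polynomial of degree at most two in each coordinate of a single $\tau^j$. So only $O(1)+3^{2\kappa+1}T=O(\log n)$ monomials occur over all stations.

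Let $\psi(q)$ list the values of these monomials, and let $\phi(v)$ list their coefficients. Lemma 3.1 now gives $P\subset\mathbb R^{O(\log n)}$. The whole construction takes polynomial time.

Call a station **live** for $q$ if its score is at most $o_0$, and **dead** otherwise. The next claim is read off the table, using $1\le\beta<D$ for options that are not traps.

**Claim 5.2.** *A live station matches $q$. Among matching stations:*

- *all road, ramp and tree stations are live;*
- *a catch is live exactly when its option is a trap;*
- *a gate is live exactly when its option is a trap (a **trap gate**), or fits and is not a trap (a **safe gate**).*

*From farthest to closest, the stations are ordered: dead stations, $s$, the live stations of blocks $1,2,\dots,b+1$, and the live tree stations by increasing $k$. Within a block, the order from farthest to closest is:*

$$\text{safe gates by increasing layer},\quad \text{ramp by increasing }k,\quad \text{trap gates},\quad \text{catches},\quad \text{road by increasing layer}.$$

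*Given $z$, the set of safe gates in a layer and their order depend only on that layer's test.*

### 5.3 Completeness

**Lemma 5.3.** *The set $P$ always has a navigable graph of maximum degree at most $Q^2$. In the Yes case, with probability $1-o(1)$, it has such a graph in which every search takes at most $Q$ hops.*

*Proof.* Let $A$ be the set from the Yes case, or let $A=\Sigma$ otherwise. Below, linking a station to a family means linking it to those members that agree with it on their common variables. Define $G_0$ as follows.

- Every station other than $s$ links to $s$.
- If $T\nmid t$, road stations at layer $t$ link to the road at layer $t+1$.
- Road stations with $T\mid t$ and $t<L$, and gates with $T\nmid t$, link to the gates at layer $t+1$ whose options are in $A$.
- Gates at layer $iT$ link to $\mathrm{ramp}(i,1,\cdot)$. Road stations at layer $L$ link to $\mathrm{ramp}(b+1,1,\cdot)$.
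- Each $\mathrm{gate}(t,y,c)$ links to $\mathrm{catch}(t,y,c)$, which links to $\mathrm{road}(t,y)$.
- Ramp and tree stations link to the next value of $k$. Here $\mathrm{ramp}(i,r,\cdot)$ means $\mathrm{tree}(r,\cdot)$, and $\mathrm{tree}(2r,\cdot)$ means the queries.

Each link introduces at most one new variable. After adding the edges of Lemma 3.1, the degree is at most $Wp+O(\log n)\le Q^2$. By that lemma, it suffices to consider searches for a query $q$ from a station. We follow them using Claim 5.2.

A dead station links to $s$, so its next hop is to a live station. A live ramp or tree station leads to $q$ within $2r$ hops. A trap gate moves to its catch. A live catch moves to the road, and the search then follows the road to the end of the block.

A safe gate has a dead catch. If it is in the last layer of its block, it moves to the ramp. Otherwise it moves to a live gate in the next layer, which exists because $A$ contains a fitting option. The same is true of a live road station with $T\mid t$ and $t<L$, including $s$. The live road station at layer $L$ moves to the last ramp.

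Thus the search spends at most $T+2$ hops in a block before it reaches the ramp or the end of that block's road. In particular, the graph is navigable.

Call a block *open* for $q$ if $A$ contains no trap for any of its $T$ tests. A search that enters an open block from the preceding road station reaches the ramp. For fixed query data, the shifts make all $L$ tests independent and uniform. So in the Yes case the blocks are open independently, each with probability at least $(3/4)^T\ge Q^{-1/2}$.

A given run of $\lceil Q^{2/3}\rceil$ consecutive blocks has no open block with probability at most $\exp(-Q^{1/6})$. By a union bound over all queries and runs, with probability $1-o(1)$ every search takes $O(Q^{2/3}T)\le Q$ hops. ∎

### 5.4 Soundness

Assume the No case, and fix the shifts arbitrarily. Let $G$ be a graph on $P$ with out-degrees at most $R$. We identify two ways in which a query can benefit from the edges leaving a block.

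**Definition 3.** A query $q$ **leaps** in block $i$ if there is an edge from some $v\in X_i$ to a station $v'$ such that both match $q$, their windows are disjoint, and the window of $v'$ has at least $r$ variables.

It **crosses** block $i$ if the subgraph induced on the gates of block $i$ contains a sequence of consecutive greedy moves for $q$ that

- visits only safe gates,
- starts in the first $r$ layers of the block and ends in the last $r$, and
- advances fewer than $r$ layers per move.

Both events depend only on the data of $q$ and on the edges from $X_i$ to stations.

**Claim 5.4.** *Suppose greedy search from $s$ reaches a query $q$ within $H<b$ hops. Then for some $i\le H$, either $q$ is an out-neighbor of $X_i$, or $q$ leaps in block $i$, or $q$ crosses block $i$.*

*Proof.* Assume the first two alternatives fail for all $i\le H$. Before reaching $q$, the search visits only live stations. Let $s=x_0,\dots,x_k$ be its longest initial segment of layered stations, so that $k<H$.

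An advance of $r$ or more layers would be a leap. By induction, then, $x_l$ lies in a layer at most $l(r-1)$. So the whole segment lies in $X_1\cup\dots\cup X_H$, and in layers at most $L-r$.

The next point is not $q$. It is not a tree station either, since that would be a leap. So it is a ramp station whose window meets that of $x_k$. Its block $i$ satisfies $i\le b$, and the layer of $x_k$ differs from $iT$ by less than $r$. The ramp station is closer to $q$ than $x_k$ is. By Claim 5.2, $x_k$ is therefore a safe gate in the last $r$ layers of block $i$. In particular, $i\le H$.

The search entered block $i$ from $s$ or from an earlier block, so it entered within the first $r$ layers. Safe gates are the farthest live stations of the block, so all stations from that entry to $x_k$ are safe gates. These moves remain greedy moves in the induced subgraph. Hence $q$ crosses block $i$. ∎

In the next two claims the edges are fixed, and $q$ has a uniformly random address and fresh random data.

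**Claim 5.5.** *The probability that $q$ leaps in block $i$ is at most $RQ^{2-r}$.*

*Proof.* Any $k\le2r$ distinct symbols take prescribed values with probability at most $Q^{-k}$. Indeed, their coefficient matrix has a nonsingular $k\times k$ submatrix. Once the other coordinates of $z$ are fixed, at most one choice of the remaining $k$ coordinates works. The address is uniform and independent of $z$.

Consider a layer whose window has $k\le r$ variables. It has at most $(2p+1)W^k$ stations, each with at most $R$ edges. Each edge causes a leap with probability at most $Q^{-k-r}$. Summing over the layers gives at most
$$(T+1)(2p+1)(\rho p)^r\,RQ^{-r}\le RQ^{2-r}.\qquad∎$$

**Claim 5.6.** *The probability that $q$ crosses block $i$ is at most $Q^{-r}$.*

*Proof.* Condition on $z$ and the address, which fixes the matching gates. The tests in the layers of block $i$ remain independent and uniform.

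A crossing visits layers $t_0<\dots<t_k$ in increasing order, where $k\ge T/r-2$. There are at most $2^Tp$ choices for these layers and the first gate $g_0$. Fix one choice. We define gates $g_1,\dots,g_k$ by a process that may fail, and in which $g_m$ depends only on the tests at layers $t_0,\dots,t_m$. The process fails at once if $g_0$ is not safe.

Given $g_m$, let $h_1=g_m,h_2,\dots$ be the greedy path in the subgraph induced on the safe gates of layer $t_m$. Let $A_l$ be the set of options of the matching gates in layer $t_{m+1}$ that are out-neighbors of $h_1,\dots,h_l$. By Claim 5.2, this chain is determined by the tests already revealed.

Now reveal the test at layer $t_{m+1}$, and take the least $l$ for which $A_l$ contains a fitting option or a trap. The process fails if there is no such $l$, or if $A_l$ contains a trap. Otherwise, $g_{m+1}$ is the closest of the matching gates in layer $t_{m+1}$ with option in $A_l$. By Lemma 5.1, this step succeeds with conditional probability at most $2\eta$.

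We claim that a crossing with the chosen layers and first gate makes every step succeed, and enters each layer $t_m$ at $g_m$. Inductively, it follows $h_1,h_2,\dots$ while it stays in layer $t_m$. Every live gate of layer $t_{m+1}$ is closer than every safe gate of layer $t_m$. So the crossing leaves layer $t_m$ at the first $h_l$ that links to a live gate in layer $t_{m+1}$. None of the gates that $h_l$ links to is a trap gate, since trap gates are closer than all safe gates of the block. Hence the step succeeds and the crossing moves to $g_{m+1}$.

The probability of a crossing is therefore at most
$$2^Tp\,(2\eta)^{T/r-2}=2^{2r(r+3)}\,p\,2^{-(r+2)T}\le Q^{-r}.\qquad∎$$

We now allow the graph to depend on the queries.

**Lemma 5.7.** *With probability $1-o(1)$, the following holds for all $R,H\ge1$ and all graphs on $P$ with out-degrees at most $R$. Greedy search from $s$ reaches at most $2RHQ^{r+3}$ queries within $H$ hops.*

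*Proof.* Fix $i$, $R$, and the edges from $X_i$ to stations. The queries have independent data, and each address occurs once. By Claims 5.5 and 5.6, the number of queries that leap in or cross block $i$ is a sum of independent indicators with mean at most
$$Q^{2r}\cdot2RQ^{2-r}=2RQ^{r+2}.$$
By (1), this number is at least $RQ^{r+3}$ with probability at most $2^{-RQ^{r+3}}$.

The number of choices for these edges is at most
$$n^{R|X_i|}\le n^{RQ^{r+2}}\le2^{RQ^{r+3}/2}.$$
Take a union bound over these choices, all $i\le b$ and all $R\ge1$. With probability $1-o(1)$, in every graph and every block, fewer than $RQ^{r+3}$ queries leap or cross.

At most $RQ^{r+2}$ queries are out-neighbors of $X_i$. So Claim 5.4 proves the lemma for $H<b$. For $H\ge b$, the stated bound exceeds the number of queries. ∎

### 5.5 Completing the Proof

*Proof of Theorem 1.* In the Yes case, Lemma 5.3 gives cost at most $Q^3\le n^{2/r}\le n^\varepsilon$. The same lemma gives the degree bound in both cases.

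In the No case, any 1% of $P$ includes at least $Q^{2r}/200$ queries. Lemma 5.7 then gives
$$RH\ge Q^{r-3}/400\ge n^{1/2-2/r}\ge n^{1/2-\varepsilon}.\qquad∎$$

The cost of a given graph can be computed in polynomial time. So an approximation with ratio below $n^{1/2-2\varepsilon}$ would distinguish the two cases.

**Corollary 5.8.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every $\varepsilon>0$ the least worst-case work of a navigable graph cannot be approximated within $n^{1/4-\varepsilon}$, even in $\mathbb R^{O(\log n)}$.*

*Proof.* Work is at most cost. Conversely, if every search has work at most $C$, then all degrees and hop counts are at most $C$, so the cost is at most $C^2$. Apply Theorem 1 with $\varepsilon/2$. ∎

## 6 Applications to Other Search Procedures

Our traps exploit the fact that greedy search cannot retreat. In this section we prove Theorem 3, which covers procedures that can. To *expand* a point is to *discover* its out-neighbors. Initially only the entry point is discovered, and a search succeeds when it discovers its target.

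- *Best-first search* always expands the closest discovered point that is not yet expanded. Beam search expands the same points in the same order, except that it may stop earlier (see also [ADG+25]). So it suffices to prove the lower bound for best-first search.
- *Opportunistic greedy search* [CDM+26] always moves to the closest out-neighbor, even if that neighbor is farther from the target than the current point.

Whenever greedy search succeeds, all these procedures follow its path.

We replace the gates by the states of a branching program, following the approach of Kearns and Valiant [KV94] to the hardness of learning automata.

**The Program.** The assumption gives keyed functions $f:\{0,1\}^{2\nu}\to\{0,1\}$, each computed by a fan-in two circuit of depth $O(\log\nu)$. No randomized polynomial-time oracle algorithm distinguishes them from random functions with non-negligible advantage. Let $h=\lceil c\log_2\nu\rceil$ for a large constant $c$, and let $m=2^h$. For $\xi\in\{0,1\}^\nu$, define $F(\xi)=(f(\xi,1),\dots,f(\xi,h))$.

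By Barrington's theorem [Bar89], each bit of $F$ has a width-5 branching program of polynomial length. Insert idle steps so that the input is read cyclically and the length does not depend on the key. Running the $h$ programs in turn, while remembering their outputs, computes $F$ with $5m$ states and length $L=h\nu^{c_0}$. Here $c_0$ does not depend on $c$. We choose $c$ so large that $L\nu^2\le m^{\varepsilon}$, assuming without loss of generality that $\varepsilon<1/2$.

**The Instance.** There are $m^2$ queries, split evenly among the binary *suffixes* of length $h-\lceil\log_2\nu\rceil$. Each query $q$ draws an independent uniform $\xi_q$. Its *class* is $F(\xi_q)$, and its *address* is its class followed by its suffix. There are two kinds of stations.

- The *inner* stations are $s$ and the triples $(j,\omega,e)$, where $j\in[L]$, $\omega$ is a state and $e$ is a bit. The station $s$ has score $-1$. A triple is live if $e$ is the bit of $\xi_q$ read at step $j$, and then it has score $-1-j$.
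- The *tree* stations are the binary strings $y$ whose length is between $h$ and the address length. Such a station is live if $y$ is a prefix of the address, and then it has score $-1-L-|y|$.

Dead stations have score $0$. We apply the high-dimensional version of Lemma 3.1, with $\phi(v)$ a basis vector and $\psi(q)$ the vector of all scores. The resulting set has $n=(1+o(1))m^2$ points. It can be built using only oracle access to $f$.

**Lemma 6.1.** *If $f$ is pseudorandom, then with probability $1-o(1)$ there is a graph in which greedy search from $s$ finds every point with work at most $n^\varepsilon$.*

*Proof.* For a random function, the $\xi_q$ are distinct with probability $1-o(1)$, and then each address is shared by at most $2\nu$ queries in expectation. By (1), with probability $1-o(1)$ no address is shared by more than $12\nu$ queries. This property can be tested efficiently, so it also holds with probability $1-o(1)$ for pseudorandom $f$.

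Link $s$ to both triples for step $1$ and the initial state. Link $(j,\omega,e)$ to both triples for step $j+1$ and the state that the program enters from $\omega$ on reading $e$. When $j=L$, link instead to the tree station named by the output. Link tree stations to their children, and link each leaf to the queries with that address. Finally, add the edges of Lemma 3.1.

Greedy search for a query runs the program and then descends the tree. Every search from $s$ takes $O(L+\log n)$ hops, and all degrees are $O(\nu)$. ∎

**Lemma 6.2.** *Let $C=m/(L\nu)$. If $f$ is random, then with probability $1-o(1)$, for every graph $G$ and entry point, each of the two procedures finds only $o(m^2)$ queries with work at most $C$.*

*Proof.* Up to an event of probability $o(1)$, we may treat the inputs and classes of all queries as independent and uniform.

Call all points other than the inner stations *outer*. Call $q$ and its live tree stations *special* for $q$. By Lemma 3.1, there is one fixed order on the outer points that agrees with distance from $q$, for every $q$, on the points that are not special for $q$.

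*Step 1: only a small part of $G$ matters.* A *source* is an inner station or the entry point. For a source $v$, run the procedure from $v$, ignoring edges into inner stations and ranking outer points by the fixed order. Let $\pi(v)$ be the sequence of points expanded. Take its longest prefix whose out-degrees in $G$ sum to at most $C$. Let $G'$ consist of all edges of $G$ that leave points in these prefixes. Then $G'$ has at most
$$S=C(10mL+2)=O(m^2/\nu)$$
edges.

Consider a search for $q$ in $G$, up to and including the expansion that first discovers a special point. We claim that the expanded points always form a union of prefixes of the sequences $\pi(v)$.

For opportunistic search, the walk since the last source $v$ is a prefix of $\pi(v)$. For best-first search we use induction. If the next expanded point $x$ is a source, it forms a prefix by itself. Otherwise $x$ is an outer out-neighbor of a point in an expanded prefix of some $\pi(v)$. Extend this prefix as far as possible within the expanded set, and let $x'$ be the next point of $\pi(v)$. Then $x'$ is discovered, unexpanded, and no farther from $q$ than $x$. Hence $x'=x$, which proves the claim.

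If the search has work at most $C$, each of these prefixes has total out-degree at most $C$. So the searches in $G$ and $G'$ agree until a special point is discovered.

*Step 2: a small graph serves few queries.* Fix an entry point and a graph $G'$ with at most $S$ edges. At most $S+1$ queries are the entry point or the head of an edge. Call any other query *lucky* if its search in $G'$ discovers a live tree station within work $C$. By Step 1, it suffices to bound the number of lucky queries.

Whether $q$ is lucky depends only on its own input and class. Fix $\xi_q$, and run the search as if all tree stations were dead. This run discovers at most $C+1$ points within work $C$. The real search agrees with it until a live tree station is discovered. Each tree station is live for at most one of the $m$ classes. So $q$ is lucky with probability at most $(C+1)/m$.

By (1), at least $m^2/\sqrt\nu$ queries are lucky with probability at most $2^{-m^2/\sqrt\nu}$. The number of choices for the entry point and $G'$ is at most
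$$n(n^2+1)^S=2^{O(m^2\log\nu/\nu)}.$$
A union bound completes the proof. ∎

*Proof of Theorem 3.* Suppose the algorithm exists. Given an oracle $f$, build the instance and run the algorithm. Then simulate all searches, and accept if 1% of the points are found with work at most $n^{1/2-\varepsilon}$, which is at most $C$.

By Lemma 6.1, we accept a pseudorandom $f$ with probability at least $2/3-o(1)$. By Lemma 6.2, and because all but $o(n)$ points are queries, we accept a random $f$ with probability $o(1)$. This contradicts the assumption. ∎

Two questions remain open. For navigable graphs measured by exact worst-case work, our results place the approximation exponent between $1/4$ and $1/2$, and we do not know its value. We also do not know whether Theorem 3 can be based on NP-hardness alone.
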